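# Quasi-stationary Monte Carlo: Minimal Conditions and the Sharp Rate of Convergence for Log-concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-stationary Monte Carlo samples from a density $\pi$ on $\mathbb R^d$ by killing or re-weighting a Brownian motion. Its justification, due to Pollock, Fearnhead, Johansen and Roberts, is a limit theorem with three hypotheses and no rate. We show that all three hypotheses can be replaced by $\pi\in L^2$, and that for $d\ge2$ no smaller exponent suffices. We then prove a non-asymptotic form of the theorem for log-concave targets, with a matching lower bound. Over targets with Poincaré constant at most one, the worst total variation error after time $t$, from the mean or a mode, is of order $\min(1,d/t)\,e^{-\Theta(t/d^2)}$. For log-concave posteriors this also proves the uniform convergence property that is assumed in the complexity analysis of the ScaLE algorithm.

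**Keywords:** Burn-in; Harnack inequality; Killed Brownian motion; Log-concavity; Poincaré inequality; Quasi-stationarity.

## 1. Introduction

A user of an iterative sampler needs to know that it has the right limit, and how long to run it. For Langevin samplers both questions have quantitative answers. Much less is known for the quasi-stationary Monte Carlo (QSMC) methods of Pollock et al. (2020), in which the target is the long-time law of a Brownian motion conditioned to survive state-dependent killing. These methods allow the data to be sub-sampled without bias, which is the basis of the ScaLE algorithm. The existing theory is of two kinds.

The first kind identifies the limit. Theorem 1 of Pollock et al. (2020) gives convergence to $\pi$, in $L^1$ and pointwise, under three hypotheses: $\pi$ is bounded, $\pi^2$ satisfies a differential inequality in its tails, and $\Delta\pi/\pi$ is bounded below. The strongest version known to us is that of Wang, Kolb, Roberts and Steinsaltz (2019). They remove the tail inequality, allow a drift $\nabla A$, and replace boundedness by $\int\pi^2e^{-2A}<\infty$. They retain the lower bound.

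The second kind concerns exponential rates. Wang et al. (2019) show that killed Brownian motion has the spectral gap of the Langevin diffusion for $\pi^2$. Their bound in total variation requires $\int e^{2A}<\infty$, which excludes Brownian motion. Diaconis and Miclo (2015) use the corresponding transformation on finite state spaces, and Oçafrain (2021) combines it with Poincaré and Bakry–Émery inequalities. Champagnat and Villemonais (2023) give Lyapunov criteria. As far as we know, none of this work determines how the burn-in of QSMC depends on the dimension. Even in fixed dimension, the complexity theorem for ScaLE assumes that convergence is uniform in the sample size.

We advance both parts of the theory. Theorem 1 removes the lower bound from the theorem of Wang et al., and Proposition 1 shows that the remaining integrability exponent is optimal. Theorems 2 and 3, the main results, determine the worst-case error for log-concave targets at all times, up to universal constants. Wang et al. suggested that such targets should suit QSMC, because $\pi^2$ has lighter tails than $\pi$. We confirm that the burn-in is polynomial in $d$. However, passing from $\pi$ to $\pi^2$ can reduce the spectral gap by a factor of order $d^2$, and the error can decay as slowly as $d/t$ before the exponential regime begins.

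Section 2 treats convergence and Section 3 its rate. Section 4 gives the consequence for ScaLE, and Section 5 describes the extremal examples. The longer proofs are in the appendices.

## 2. Quasi-stationary Monte Carlo

Throughout, a *target* is a strictly positive $C^2$ probability density $\pi$ on $\mathbb R^d$. We use one symbol for a measure and its density, and write $\pi(f)=\int f\,d\pi$.

Let $A\in C^2(\mathbb R^d)$ and let $dX_t=\nabla A(X_t)\,dt+dW_t$, with $X_0=x$. Set
$$\psi:=\pi e^{-2A},\qquad \phi:=\frac{\frac12\Delta\psi+\nabla A\cdot\nabla\psi}{\psi}.$$
Brownian motion is the case $A=0$, where $\phi=\Delta\pi/(2\pi)$. Let $\mu_t$ be the probability measure
$$\mu_t(dy)\ \propto\ \mathbb E_x\Big[e^{-\int_0^t\phi(X_s)ds};\,X_t\in dy\Big],\tag{1}$$
where paths that have exploded receive weight zero. The earlier theorems assume the following.

**Condition 1.** $\phi\ge\Phi$ for some constant $\Phi>-\infty$.

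Under Condition 1, $\mu_t$ is the law of $X_t$ given that it has survived killing at rate $\phi-\Phi$. Without it, (1) is still the law represented by the importance sampler in Algorithm 1 of Pollock et al. (2020), which uses only local bounds on $\phi$.

**Theorem 1.** *The right-hand side of (1) has finite mass for every $t>0$. Suppose that*
$$\int\pi^2e^{-2A}<\infty,\tag{2}$$
*and let $K$ be compact. Then $\mu_t(y)/\pi(y)$ is bounded over $x\in K$, $y\in\mathbb R^d$ and $t\ge1$. As $t\to\infty$ it tends to $1$, locally uniformly in $y$ and in $L^p(\pi)$ for every $p<\infty$, uniformly in $x\in K$. When $A=0$, Condition 1 implies that $\pi$ is bounded, and hence implies (2).*

*Proof.* See Appendix A. ∎

For Brownian motion, either boundedness or Condition 1 is therefore enough on its own. Some hypothesis is needed, because $\phi$ does not always determine $\pi$.

**Proposition 1.** *Let $A=0$ and $d\ge2$. There are two distinct smooth targets, each in $L^p(\mathbb R^d)$ for all $1\le p<2$, with the same $\phi$. For at least one of them, $\mu_t$ does not converge to the target.*

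*Proof.* See Appendix A. ∎

## 3. Rate of Convergence

From now on $A=0$ and $\pi=e^{-U}$ with $U$ convex. The letters $c$ and $C$ denote positive universal constants, which may change between occurrences. In particular they do not depend on $d$.

Let $m$ be the mean of $\pi$. Let $\sigma^2$ be its Poincaré constant, the least number such that $\operatorname{Var}_\pi f\le\sigma^2\pi(|\nabla f|^2)$ for all $f$. Define
$$\nu:=\frac{\pi^2}{\int\pi^2},\qquad R^2:=\int|y-x|^2\,(\pi+\nu)(dy),\qquad \chi_t:=\Big\|\frac{\mu_t}{\pi}-1\Big\|_{L^2(\pi)}.$$
Note that $\|\mu_t-\pi\|_{\rm TV}\le\chi_t/2$.

**Theorem 2.** *Let $\pi$ be any log-concave target and $x$ any starting point.*

*(a) For $t\ge C\sigma R$,*
$$\chi_t\le C\,\frac{\sigma R}{t}\,e^{-ct/R^2}.$$

*(b) We have $R\le2|x-m|+Cd\sigma$, and every mode $x^*$ satisfies $|x^*-m|\le Cd\sigma$.*

*(c) If $\nabla^2U\ge aI$ with $a>0$, then*
$$\chi_t\le C\,\frac{\sqrt d+\sqrt a\,|x-x^*|}{e^{at}-1}$$
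*whenever the right-hand side is at most $1$.*

*Proof.* See Appendix B. ∎

No upper bound on $\nabla^2U$ is required, and neither is Condition 1. The combination of (a) and (b) cannot be improved. Since the error of a conditioned process need not be monotone in time, we measure it by
$$\mathcal D_d(t):=\sup_\pi\ \sup_{t'\ge t}\ \|\mu_{t'}-\pi\|_{\rm TV}.$$
The outer supremum is over log-concave targets on $\mathbb R^d$ with $\sigma\le1$, and the process starts at the mean.

**Theorem 3.** *There is a universal $d_0$ such that, for all $d\ge d_0$ and $t>0$,*
$$c\,\min\Big(1,\frac dt\Big)\,e^{-Ct/d^2}\ \le\ \mathcal D_d(t)\ \le\ C\,\min\Big(1,\frac dt\Big)\,e^{-ct/d^2}.$$
*The same holds if the process starts at a mode. The lower bound is attained by smooth targets satisfying Condition 1.*

*Proof.* The upper bound is Theorem 2(a) and (b) for $t\ge Cd$, and is trivial otherwise. For the lower bound see Appendix C. ∎

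Inverting these bounds gives the worst-case time after which the error stays below $\epsilon$.

| Accuracy | Order of the worst-case burn-in when $\sigma\le1$ |
|---|---|
| $1/d\le\epsilon\le c$ | $d/\epsilon$ |
| $\epsilon\le1/d$ | $d^2\log\big(e/(d\epsilon)\big)$ |

For comparison, consider the Langevin diffusion for $\pi$, with generator $\frac12\Delta-\frac12\nabla U\cdot\nabla$, started at the mean. Lemma 2(a) below applies to it with $\pi$ in place of $\nu$. Using that bound at time $\sqrt d$, and the spectral gap afterwards, gives a burn-in of at most $2\sqrt d+2\log(1/\epsilon)$ on the same class. Measured in diffusion time, QSMC can therefore be slower by a power of $d$.

## 4. Complexity of ScaLE

Let $\pi_n$ be a sequence of posteriors contracting to $x_0$ at rate $n^{-\eta/2}$. Start the process at $x_0+n^{-\eta/2}u$, and let $T_{n,u,\epsilon}$ be the first time its total variation error is below $\epsilon$. Theorem 3 of Pollock et al. (2020) bounds the iteration cost of ScaLE under the assumption that
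$$\limsup_{n\to\infty}\ \sup_{|u|<K}n^\eta\,T_{n,u,\epsilon}<\infty\qquad\text{for all }K,\epsilon>0.\tag{3}$$
They support (3) by an informal scaling argument. For log-concave posteriors it follows from contraction alone.

**Corollary 1.** *Let $\pi_n$ be log-concave targets with $\pi_n(|y-x_0|>K_0n^{-\eta/2})\le1/4$. Then for all $n$, $u$ and $\epsilon\in(0,1)$,*
$$T_{n,u,\epsilon}\le C\,n^{-\eta}\,(|u|+dK_0)^2\log(2/\epsilon).$$
*In particular (3) holds.*

*Proof.* By the lemma of Borell (1974), a log-concave measure giving mass at least $3/4$ to a ball of radius $\rho$ has second moment at most $C\rho^2$ about its centre. With (F1) of Appendix B, this bounds both $|m-x_0|$ and $\sigma$ by $CK_0n^{-\eta/2}$. Theorem 2(b) gives $R\le C(|u|+dK_0)n^{-\eta/2}$. Also $\sigma\le CR$ by (F1), so Theorem 2(a) gives $\chi_t\le e^{-ct/R^2}$ for $t\ge CR^2$. ∎

This covers contracting logistic regression posteriors with a flat or smooth log-concave prior. Logistic regression is the model in four of the five examples of Pollock et al. (2020).

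## 5. Examples

### 5.1 Gaussian Target

For $\pi=N(0,I/a)$, Mehler's formula gives
$$\mu_t=N\big(x/\cosh(at),\ \tanh(at)\,I/a\big).$$
If $|x|^2\ge d/a$, the shift in the mean shows that Theorem 2(c) is sharp up to the constant $C$.

### 5.2 A Slowly Converging Target

Write $y=(z,v)\in\mathbb R\times\mathbb R^n$, where from here on $n=d-1$. Let $k(z)=\sqrt{1+z^2}$. Fix a smooth convex $G$ with $G=0$ on $(-\infty,0]$ and $G'=1$ on $[1,\infty)$. Set
$$U(z,v)=\frac{(z-\ell)^2}{2s}+\frac{|v|^2}{2}+G\Big(\frac{|v|^2}{2}+k(z)-\frac n3\Big),\tag{4}$$
where $\ell$ is a small multiple of $n$ and $n\lesssim s\lesssim n^2$. This is a Gaussian with a soft convex constraint.

Informally, the mechanism is as follows. Without the constraint, $|v|^2/2$ would be near $n/2$ under $\pi$ and near $n/4$ under $\nu$. The constraint, placed at $n/3$, is therefore active under $\pi$, where it confines $z$ to a bounded window around $0$. It is inactive under $\nu$, where $z$ is approximately $N(\ell,s/2)$. Paths contributing to (1) follow the dynamics associated with $\nu$ until shortly before time $t$. The coordinate $z$ thus needs time of order $s$ to relax, and at that time $\mu_t/\pi$ still has logarithmic slope of order $\ell/s$ in $z$.

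## 6. Conclusions

QSMC driven by Brownian motion has the correct limit for every square integrable target. For log-concave targets its worst-case burn-in is now known up to universal constants, jointly in the dimension and the accuracy.

These results concern the exact laws $\mu_t$ and are measured in diffusion time. They do not bound the number of particles needed by a sequential Monte Carlo implementation. The quantitative results also rely on convexity, so they do not cover multi-modal posteriors.

## Appendix A: Proofs of Theorem 1 and Proposition 1

We begin with the change of measure used by Pollock et al. (2020) and Wang et al. (2019). Let $\nu=\pi^2e^{-2A}$, normalised if it has finite mass. Let $Y$ solve
$$dY_t=\tfrac12\nabla\log\nu(Y_t)\,dt+dW_t$$
up to its explosion time. Denote its semigroup by $Q_t$ and its generator by $L=(2\nu)^{-1}\operatorname{div}(\nu\nabla\,\cdot)$.

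By local parabolic theory (Aronson, 1968), $Y$ has a positive, symmetric, jointly continuous transition density $q_t(x,y)$ with respect to $\nu$, and $Q_tf$ solves $\partial_tu=Lu$. We write $\|\cdot\|_p$ for the norm of $L^p(\nu)$.

By Itô's formula, $\psi(X_t)e^{-\int_0^t\phi(X_s)ds}/\psi(x)$ is the stochastic exponential of $\int\nabla\log\psi(X)\cdot dW$. Also $\nabla A+\nabla\log\psi=\frac12\nabla\log\nu$. Apply Girsanov's theorem up to the exit time of a ball, and let the ball increase. This identifies the right-hand side of (1) as $\psi(x)\psi(y)^{-1}q_t(x,y)\nu(dy)$. Since $\nu/\psi\propto\pi$,
$$\mu_t=\frac{h_t\,\pi}{\pi(h_t)},\qquad h_t:=q_t(x,\cdot).\tag{5}$$
The next lemma shows that $\pi(h_t)<\infty$. It uses no assumption at infinity.

**Lemma 1.** *For compact $K$ and $t_0>0$, $q_t(x,y)$ is bounded over $x\in K$, $y\in\mathbb R^d$ and $t\ge t_0$.*

*Proof.* Take an open ball $B_0\supset K$ and a strictly larger concentric closed ball $B$. Let $f\ge0$ be continuous and supported in $B_0$, with $\nu(f)=1$. Put $u(t,\cdot)=Q_tf$ for $t\ge0$ and $u=0$ for $t<0$. By symmetry, $\nu(u(t,\cdot))\le1$.

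Since $f$ vanishes outside $B_0$, $u$ solves $\partial_tu=Lu$ on a cylinder of fixed size around each point of
$$\Gamma=\big([0,\infty)\times\partial B\big)\cup\big([t_0,\infty)\times B\big).$$
On these cylinders $\nu$ is uniformly bounded above and below. Moser's local estimate bounds a non-negative solution at the centre of a cylinder by a constant times its integral over the cylinder (Saloff-Coste, 2002, Section 5.2). Hence $u\le M$ on $\Gamma$, with $M$ independent of $f$.

For $y\notin B$, let $\tau$ be the hitting time of $B$. The strong Markov property gives $u(t,y)=\mathbb E_y[u(t-\tau,Y_\tau);\tau\le t]\le M$. Now let $f\nu$ converge to $\delta_x$. ∎

**Proof of Theorem 1.** Assume (2). Smooth cut-offs of the form $\zeta(y/j)$ tend to $1$, and their energies $\nu(|\nabla\cdot|^2)$ tend to $0$. So $Y$ is recurrent and does not explode (Fukushima et al., 2011, Section 1.6). Only constants have zero energy, so the spectral theorem gives
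$$q_{2t}(x,x)-1=\|q_t(x,\cdot)-1\|_2^2\downarrow0.$$
By Dini's theorem this is locally uniform in $x$. By Cauchy–Schwarz,
$$|q_t(x,y)-1|^2\le(q_t(x,x)-1)(q_t(y,y)-1).$$
Thus $q_t\to1$ locally uniformly, a classical fact (compare Chavel and Karp, 1991).

Lemma 1 and dominated convergence now give $\sup_{x\in K}|h_t-1|\to0$ in every $L^p(\pi)$ with $p<\infty$. In particular $\pi(h_t)\to1$ uniformly on $K$. By positivity and continuity of $q$, it follows that $\pi(h_t)$ is bounded below over $x\in K$ and $t\ge1$. The assertions about $\mu_t/\pi$ follow from (5).

Finally, let $A=0$ and assume Condition 1. Then $\Delta\pi\ge-b^2\pi$ with $b^2=2|\Phi|$, so $(y,w)\mapsto\pi(y)\cosh(bw)$ is subharmonic on $\mathbb R^{d+1}$. The mean value inequality on the unit ball about $(y,0)$ bounds $\pi(y)$ by a constant, depending only on $d$ and $b$, times $\int\pi=1$. ∎

**Proof of Proposition 1.** We adapt the classical construction of a bounded harmonic function on a space with two transient ends (see Li and Tam, 1992). Write $y=(z,v)\in\mathbb R\times\mathbb R^{d-1}$ and $b(z)=e^{-z^2}$. Let $\zeta\ge0$ be smooth, compactly supported and equal to $1$ on the unit ball of $\mathbb R^{d-1}$. Put
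$$\pi_0(y)=e^{-|y|^2}+(1+z^2)^{1/2}\,b(z)^{-(d-1)/2}\,\zeta\big(v/b(z)\big).$$
The $p$th power of the second term integrates to a multiple of $\int(1+z^2)^{p/2}b^{(d-1)(1-p/2)}dz$. Hence $\pi_0\in L^p$ for $1\le p<2$.

Let $\mathcal E(f)=\int|\nabla f|^2\pi_0^2$, and let $\bar f(z)$ be the average of $f(z,b(z)\theta)$ over $|\theta|\le1$. As $|b'|\le1$, Cauchy–Schwarz gives
$$\int(1+z^2)\,\bar f'(z)^2\,dz\le C_d\,\mathcal E(f).\tag{6}$$

Let $f_0$ be a smooth function of $z$, with values in $[-1,1]$, equal to $\operatorname{sign}z$ for $|z|\ge1$. It has finite energy. Let $f_j$ solve $\operatorname{div}(\pi_0^2\nabla f_j)=0$ in the ball of radius $j$ and equal $f_0$ elsewhere. Then $|f_j|\le1$ and $\mathcal E(f_j)\le\mathcal E(f_0)$. By (6), for $z>0$,
$$|\bar f_j(\pm z)\mp1|^2\le C_d\,\mathcal E(f_0)/z.$$
By interior elliptic estimates, a subsequence converges locally uniformly to a smooth solution $f$ on $\mathbb R^d$ with $|f|\le1$. The last display shows that $f$ is not constant.

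For $\pi_1=(2+f)\pi_0$ we have
$$\Delta\pi_1=(2+f)\Delta\pi_0+\pi_0^{-1}\operatorname{div}(\pi_0^2\nabla f)=(2+f)\Delta\pi_0.$$
After normalisation, $\pi_0$ and $\pi_1$ are the required targets. They define the same $\mu_t$. ∎

## Appendix B: Proof of Theorem 2

Now $dY=-\nabla U(Y)\,dt+dW$. We use three published results.

**(F1)** The Poincaré constant of a log-concave probability measure is at most $C\sup_f\operatorname{Var}f$, the supremum being over $1$-Lipschitz $f$ (Milman, 2009). In particular it is at most $C$ times the trace of the covariance matrix, a bound going back to Kannan et al. (1995).

**(F2)** If $\pi$ has Poincaré constant $\sigma^2$ and $f$ is $1$-Lipschitz, then $\pi(e^{(f-\pi(f))/\sigma})\le3$ (Bobkov and Ledoux, 1997).

**(F3)** If $U$ is convex, $f\ge0$ is bounded and $p>1$, then
$$(Q_sf(y))^p\le Q_s(f^p)(y')\,\exp\Big(\frac{p\,|y-y'|^2}{2(p-1)s}\Big),\tag{7}$$
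$$|\nabla Q_sf|^2\le\frac2s\,Q_sf\,\big(Q_s(f\log f)-Q_sf\log Q_sf\big).\tag{8}$$
These are the Harnack inequality of F.-Y. Wang (1997) and the reverse local logarithmic Sobolev inequality; see Bakry et al. (2014, Sections 5.5 and 5.6). If $\nabla^2U\ge aI$, the $s$ in each denominator can be replaced by $(e^{2as}-1)/(2a)$.

### B.1 Estimates for the transition density

Let $r(y)=(\int|y-y'|^2\nu(dy'))^{1/2}$. This function is $1$-Lipschitz, and $|x-y|\le r(x)+r(y)$. Bounds like (a) and (b) below are standard consequences of (7).

**Lemma 2.** *For $s,t>0$, $1<p<\infty$ and bounded $f$:*

*(a) $\|q_s(y,\cdot)\|_p\le\exp\big((p-1)r(y)^2/(2s)\big)$;*

*(b) $\exp(-2|x-y|^2/t)\le h_t(y)\le\exp(2r(x)r(y)/t)$;*

*(c) $|\nabla\log h_t(y)|\le7(r(x)+r(y))/t$;*

*(d) $|\nabla Q_sf(y)|\le3s^{-1/2}e^{r(y)^2/s}\|f\|_2$.*

*Proof.* (a) Use (7) with the conjugate exponent $p'$, take logarithms and integrate against $\nu(dy')$. Jensen's inequality and invariance of $\nu$ give $Q_sf(y)\le\|f\|_{p'}\exp((p-1)r(y)^2/(2s))$. Conclude by duality.

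(b) Let $s=t/2$. For the upper bound, apply Hölder's inequality to $h_t(y)=\nu(q_s(x,\cdot)q_s(y,\cdot))$ and use (a), with $p-1=r(y)/r(x)$. For the lower bound, (7) with $f=h_s^{1/2}$ and $p=2$ gives
$$1\le\nu(h_s^{3/2})^2=(Q_sf(x))^2\le h_t(y)\,e^{|x-y|^2/s}.$$

(c) Jensen's inequality turns (8) into
$$|\nabla Q_sf|^2\le\frac{2(Q_sf)^2}{(p-1)s}\,\log\frac{Q_s(f^p)}{(Q_sf)^p}.\tag{9}$$
Take $s=t/2$, $f=h_s$ and $p=2$. By (a),
$$Q_s(f^2)(y)\le\|f\|_4^2\,\|q_s(y,\cdot)\|_2\le\exp\big((3r(x)^2+r(y)^2/2)/s\big).$$
With the lower bound in (b), this gives $|\nabla\log h_t(y)|^2\le10(r(x)+r(y))^2/s^2$.

(d) For $f\ge0$ put $M=(Q_s(f^{3/2})(y))^{2/3}$. By (9) with $p=3/2$,
$$|\nabla Q_sf(y)|^2\le\frac6s\,(Q_sf(y))^2\log\frac{M}{Q_sf(y)}\le\frac{3M^2}{s}.$$
Hölder's inequality and (a) give $M\le\|f\|_2\|q_s(y,\cdot)\|_4^{2/3}\le\|f\|_2e^{r(y)^2/s}$. For general $f$, treat the positive and negative parts separately. ∎

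### B.2 Proof of the theorem

The dynamics are reversible for $\nu$, but the error is measured under $\pi$. Comparing these measures directly can cost a factor exponential in $d$. We avoid this by inserting the pointwise bounds of Lemma 2 into the Poincaré inequality of $\pi$.

Write $h=h_t$ and $\rho(y)=|y-x|$. Then $r(x)\le R$, $r\le R+\rho$ and $\pi(\rho^2)\le R^2$. By (F1), $\sigma\le C_0R$ for a universal $C_0\ge1$.

*Step 1: the tails of $h^2\pi$.* Let $t\ge8\sigma R$. By Lemma 2(b) and Jensen's inequality,
$$h^2\le e^{4R(R+\rho)/t}\le e^{(R+\rho)/(2\sigma)},\qquad \pi(h^2)\ge e^{-4R^2/t}\ge e^{-R/(2\sigma)}.$$
By (F2), $\pi(e^{\rho/\sigma})\le3e^{R/\sigma}$. So the probability measure $\tilde\pi=h^2\pi/\pi(h^2)$ is well defined, and $\tilde\pi(e^{\rho/(2\sigma)})\le3e^{2R/\sigma}$. Jensen's inequality for the power $\sigma/(C_0R)\le1$ gives
$$\tilde\pi\big(e^{\rho/(2C_0R)}\big)\le3e^2.\tag{10}$$

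*Step 2: the factor $\sigma R/t$.* By the Poincaré inequality, Lemma 2(c) and (10),
$$\frac{\operatorname{Var}_\pi h}{\pi(h^2)}\le\sigma^2\,\frac{\pi(|\nabla h|^2)}{\pi(h^2)}\le\frac{49\sigma^2}{t^2}\,\tilde\pi\big((2R+\rho)^2\big)\le C\,\frac{\sigma^2R^2}{t^2}.$$
Once $t$ exceeds a large universal multiple of $\sigma R$, this is at most $1/2$, and so $\pi(h^2)\le2\pi(h)^2$. By (5),
$$\chi_t^2\le2\sigma^2\,\frac{\pi(|\nabla h|^2)}{\pi(h^2)}\le C\,\frac{\sigma^2R^2}{t^2}.\tag{11}$$
This proves (a) when $t\le R^2$.

*Step 3: the exponential factor.* Suppose also that $t\ge R^2$, and put $s=t/3$. By (F1) applied to $\nu$, the spectral gap of $L$ is at least $c/R^2$. With Lemma 2(a), this gives $\|h_{2s}-1\|_2\le Ce^{-c_1t/R^2}$ for a universal $c_1>0$.

Let $\Omega=\{\rho\le\kappa t/R\}$, where $12\kappa^2=c_1$. On $\Omega$ we have $r^2/s\le6+c_1t/(2R^2)$. Since $h-1=Q_s(h_{2s}-1)$, Lemma 2(d) gives
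$$|\nabla h|^2\le Ct^{-1}e^{-c_1t/R^2}\le CR^2t^{-2}e^{-ct/R^2}\quad\text{on }\Omega.$$
Also $\pi(h^2)\ge e^{-4}$. Outside $\Omega$, Lemma 2(c) and (10) give
$$\frac{\pi(|\nabla h|^2\,1_{\Omega^c})}{\pi(h^2)}\le\frac{49}{t^2}\,\tilde\pi\big((2R+\rho)^2\,1_{\Omega^c}\big)\le CR^2t^{-2}e^{-ct/R^2}.$$
Substituting both bounds into the first inequality of (11) proves (a).

*Step 4: proof of (b).* Log-concavity gives $\pi(y)^2\ge\pi(x^*)\pi(2y-x^*)$. Integrating, $\int\pi^2\ge2^{-d}\pi(x^*)$, so $\nu\le2^d\pi$. The same inequality shows that the probability density $2^d\pi(2y-x^*)$ is at most $2^d\pi(y)$. Its mean is $(x^*+m)/2$.

The Poincaré inequality gives $\pi(|y-m|)\le\sigma\sqrt d$. By (F2), every probability measure $\mu\le2^d\pi$ therefore satisfies $\mu(e^{|y-m|/\sigma})\le3\cdot2^de^{\sqrt d}$, and hence $\mu(|y-m|^2)\le Cd^2\sigma^2$. Applying this to $\pi$ and to the two measures above proves (b).

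*Step 5: proof of (c).* Lemma 2(b) and (c) use (7) and (8) only at time $s=t/2$. If $\nabla^2U\ge aI$, these bounds, and so Steps 1 and 2, hold with $t$ replaced by $(e^{at}-1)/a$ in the estimates.

In this case $\sigma^2\le1/a$ by the Bakry–Émery criterion. Integration by parts gives $a\,\pi(|y-x^*|^2)\le\pi((y-x^*)\cdot\nabla U)=d$, and similarly $2a\,\nu(|y-x^*|^2)\le d$. Hence $R\le C(|x-x^*|+\sqrt{d/a})$, and (11) gives (c). ∎

## Appendix C: Proof of the Lower Bound in Theorem 3

Let $\pi\propto e^{-U}$ with $U$ as in (4). The function $U$ is smooth and convex. Its Hessian is bounded, because the $G''$ term has compact support. So $\phi=(|\nabla U|^2-\Delta U)/2$ satisfies Condition 1.

We use constants $\delta\le1/200$, $K\ge4$ and $N_0\ge1$, to be fixed in C.3. Take $n$ large in terms of them, and set
$$\ell=\delta n,\qquad Kn\le s\le s_*:=\ell^2/N_0,\qquad \gamma=\ell/s,\qquad N=\ell^2/s\ge N_0.$$
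Then $s^{-1/2}\le\gamma\le1/(200K)$. Until $\delta$, $K$ and $N_0$ are fixed, the constants $c$, $C$ and those implied by $O(\cdot)$ do not depend on them.

### C.1 The Poincaré constant of the target

Put $w=|v|^2/2-n/3$. Under $\pi$, the pair $(z,w)$ has density proportional to $e^{J}$ on $\{w>-n/3\}$, where
$$J=\Big(\frac n2-1\Big)\log\Big(1+\frac{3w}{n}\Big)-w-G(w+k(z))+\gamma z-\frac{z^2}{2s}.$$
The first two terms sum to at most $bw$, with $b=\frac12-\frac3n\in[\frac14,\frac12]$. Since $G(u)\ge u_+-1$,
$$J\le1-\tfrac14|w+k(z)|-\tfrac18|z|.$$
On $E=\{|z|\le1,\ |w|\le1\}$ we have $J\ge-C$. Consequently
$$\pi(E)\ge c,\qquad \pi(z^2+w^2)\le C.$$
In particular $\pi(|v|^2)\le Cn$ and $\operatorname{Var}_\pi|v|\le C$.

Let $f$ be $1$-Lipschitz. Given $(z,|v|)$, the vector $v$ is uniform on a sphere whose Poincaré constant is $|v|^2/(n-1)$. The conditional mean of $f$ is $1$-Lipschitz in $(z,|v|)$. Thus
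$$\operatorname{Var}_\pi f\le\frac{\pi(|v|^2)}{n-1}+\operatorname{Var}_\pi z+\operatorname{Var}_\pi|v|\le C,$$
and $\sigma\le C$ by (F1). Rescaling space by a universal factor makes $\sigma\le1$ and changes time by a universal factor. It therefore suffices to prove the lower bound for the targets (4).

The mode is $(\ell,0)$ and the mean is $(O(1),0)$. Let $x=(x_1,0)$ be either point.

### C.2 Comparison with an Ornstein–Uhlenbeck process

The process $Y=(Z,V)$ solves
$$dZ=-\Big(\frac{Z-\ell}{s}+G'k'(Z)\Big)du+dW^{(1)},\qquad dV=-(1+G')V\,du+dW^{(2)},$$
with $G'$ evaluated at $|V|^2/2+k(Z)-n/3$. Let $\bar Y=(\bar Z,\bar V)$ solve the same equations with $G'=0$, using the same noise and initial point. Its invariant law is $\nu^0=N(\ell,s/2)\otimes N(0,I/2)$. Put $\omega=Ce^{-cn^2/s}$, for suitable universal constants.

**Lemma 3.** *Start from $(z,v)$ with $|z|\le\ell$ and $|v|^2\le n$. With probability at least $1-\omega$, $|Z_s-\bar Z_s|\le1$. If $v=0$, then $Y_s=\bar Y_s$ with probability at least $1-\omega$.*

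*Proof.* On $[0,s]$ we have $|\bar Z|\le\ell+2\sup_{[0,s]}|W^{(1)}|$. This is at most $n/40$ outside an event of probability $Ce^{-cn^2/s}$.

For $u\ge1$, $\mathbb E|\bar V_u|^2\le n(1+e^{-2})/2<0.57n$. On a subinterval of $[1,s]$ of small universal length, the expected supremum of $|\bar V|$ is therefore at most $\sqrt{0.58n}$. By Gaussian concentration, the supremum exceeds $\sqrt{0.6n}$ with probability at most $e^{-cn}$. A union bound over $O(n^2)$ intervals gives $|\bar V|^2\le0.6n$ on $[1,s]$, outside an event of probability $Ce^{-cn}\le Ce^{-cn^2/s}$.

The same bound holds for $V$. Indeed
$$d|V|^2=\big(n-2(1+G')|V|^2\big)\,du+2|V|\,d\widetilde W$$
for a scalar Brownian motion $\widetilde W$, and $G'\ge0$. By the comparison theorem (Ikeda and Watanabe, 1989, Theorem VI.1.1), $|V|^2$ is dominated by a process with the law of $|\bar V|^2$.

Suppose that the bounds on $\bar Z$ and $V$ both hold. We always have $|Z_u-\bar Z_u|\le\int_0^uG'$, and $G'\le1$. Up to the first time in $[1,s]$ at which the argument of $G$ is non-negative, we therefore have $|Z-\bar Z|\le1$. At that time the argument would be at most $0.3n+n/40+2-n/3<0$. So there is no such time, which proves the first claim.

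If $v=0$, then $\mathbb E|\bar V_u|^2\le n/2$ for all $u$. The same argument then shows that $G'$ vanishes throughout $[0,s]$. ∎

For $0<\theta<1$, define the Mehler function
$$M_\theta(z)=\frac1{\sqrt{1-\theta^2}}\exp\Big\{\frac{(x_1-\ell)^2}{s}-\frac{(x_1-\ell-\theta(z-\ell))^2}{(1-\theta^2)s}\Big\}.$$
Put $f=M_{e^{-1}}$ and $H=M_{e^{-2}}$. These are the densities of $\bar Z_s$ and $\bar Z_{2s}$, started at $x_1$, with respect to $N(\ell,s/2)$. By reversibility, $H(z)=\mathbb E_zf(\bar Z_s)$. From the formula,
$$\sup f\le e^{CN},\qquad \sup|f'|\le\gamma e^{CN},\qquad H(0)\ge e^{-CN}.\tag{12}$$
For either choice of $x_1$, the derivative $(\log H)'$ has constant sign on $|z|\le K+4$, and on this interval
$$c\gamma\le|(\log H)'|\le\gamma,\qquad H(0)/2\le H\le2H(0).\tag{13}$$

Gaussian tail bounds give $\nu^0(G\ne0)\le\omega$, and $\omega\le1/2$ when $N_0$ is large. As $\nu\propto e^{-2G}\nu^0$, it follows that $\nu\le2\nu^0$ and $\|\nu-\nu^0\|_{\rm TV}\le C\omega$. In particular,
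$$r(z,v)^2\le CNs\qquad\text{whenever }|z|\le\ell,\ |v|^2\le n.\tag{14}$$

Started from $x$, the law of $\bar Y_s$ is within $C\sqrt n\,e^{-2s}\le\omega$ of $f\nu^0$ in total variation. By Lemma 3 and (12), $\|h_s-f\|_1\le\omega e^{CN}$. By Lemma 2(a), (12) and (14), $\|h_s-f\|_4\le e^{CN}$. Interpolating,
$$\|h_s-f\|_2\le\omega^{1/3}e^{CN}.\tag{15}$$

### C.3 Times up to order $d^2$

For $y=(z,v)\in E$ put $y_\pm=(z\pm K,v)$, and let $E_\pm$ be the corresponding translates of $E$. Write $\beta=\omega^{1/3}e^{C_2N}$, with $C_2$ a sufficiently large universal constant.

We have $h_{2s}=Q_sf+Q_s(h_s-f)$. By (14), (15) and Lemma 2(a) and (d), the last term is $O(\beta)$ on the segment $[y_-,y_+]$, and its gradient there is $O(\gamma\beta)$.

To estimate $Q_sf$, run $Y$ and $\bar Y$ from both $y_+$ and $y_-$, all with the same noise. By convexity of $U$, we always have $|Z_s^+-Z_s^-|\le2K$, and likewise $|\bar Z_s^+-\bar Z_s^-|\le2K$. By (12), the exceptional events of Lemma 3 therefore contribute $O(K\gamma\beta)$ to the expectations of $f(Z_s^+)-f(Z_s^-)$ and $f(\bar Z_s^+)-f(\bar Z_s^-)$. They contribute $O(\beta)$ to the expectation of each single term.

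Outside those events,
$$|f(Z_s^\pm)-f(\bar Z_s^\pm)|\le\int_{-1}^1|f'(\bar Z_s^\pm+\xi)|\,d\xi.$$
Here $\bar Z_s^\pm+\xi$ is the process $\bar Z$ at time $s$, started from $z'=z\pm K+e\xi$, and $|z'|\le K+4$. Tilting its law by $f/H(z')$ gives a Gaussian with mean $O(\ell)$ and variance at most $s\le\ell^2$. Since $|f'(u)|\le Cf(u)(\ell+|u|)/s$, we obtain
$$\mathbb E|f'(\bar Z_s^\pm+\xi)|\le C\gamma H(z')\le C\gamma H(0).$$

Collecting these estimates, uniformly in $y\in E$,
$$h_{2s}(y_\pm)\le CH(0)+C\beta,$$
$$h_{2s}(y_+)-h_{2s}(y_-)=H(z+K)-H(z-K)+O\big(\gamma H(0)+K\gamma\beta\big).$$
By (13), the main term has constant sign and modulus at least $cK\gamma H(0)$.

Since $n^2/s=N/\delta^2$, (12) gives $\beta/H(0)\le C\exp((C-c/\delta^2)N)$. Fix $\delta$ so that this is at most $Ce^{-N}$. Then fix $K$ and $N_0$ so large that the error term is at most half the main term. From now on constants may depend on these universal choices.

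Define
$$F(t)=\int_E\big(h_t(y_+)-h_t(y_-)\big)\,\pi(dy),\qquad S(t)=\sup_{E_+\cup E_-}h_t.$$
We have shown that
$$|F(2s)|\ge c\gamma H(0),\qquad S(2s)\le CH(0).\tag{16}$$

We claim that for every $t>0$,
$$\|\mu_t-\pi\|_{\rm TV}\ge c\,|F(t)|/S(t).\tag{17}$$
On the segments $[y_-,y_+]$ we have $|\partial_zU|\le2$, so $\pi(y)\le e^{2K}\pi(y_\pm)$. Hence, by (5),
$$|F(t)|\le C\,\pi\big(|h_t-\pi(h_t)|\big)\le C\,\pi(h_t)\,\|\mu_t-\pi\|_{\rm TV}.$$
This gives (17) if $\pi(h_t)\le2S(t)$. Otherwise $\mu_t(E_+)\le\pi(E_+)/2$, so the total variation distance is at least $c$. Then (17) holds because $|F|\le S$.

By (16) and (17), $\|\mu_{2s}-\pi\|_{\rm TV}\ge cn/s$. For $t\le2s_*$, take $s=\max(Kn,t/2)$. Then $2s\ge t$, and the lower bound of Theorem 3 follows.

### C.4 Later times

Let $t>2s_*$ and take $s=s_*$. Now $N=N_0$ and $s$ is a fixed multiple of $n^2$, so (12) and (16) give $|F(2s)|\ge c/n$. We carry this bound forward in time by analyticity.

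For $t'\ge s$,
$$F(t')=\langle Q_{t'-s}h_{s/2},\,g\rangle_{L^2(\nu)},\qquad g=\int_E\big(q_{s/2}(y_+,\cdot)-q_{s/2}(y_-,\cdot)\big)\,\pi(dy).$$
By (14) and Lemma 2(a), $\|h_{s/2}\|_2\le C$. By (14), Lemma 2(d) and duality, $\|g\|_2\le C/n$. The spectral theorem therefore extends $F$ analytically to the half-plane $\operatorname{Re}t'>s$, where $|F|\le C_1/n$ for a universal $C_1$.

Remove the slit $[t,\infty)$ from this half-plane. The map $t'\mapsto\arcsin((t'-s)/(t-s))$ takes the resulting domain onto the vertical strip $0<\operatorname{Re}<\arcsin1$, and the slit onto its right edge. So the harmonic measure of the slit, seen from $2s$, is
$$\alpha=\frac{\arcsin(s/(t-s))}{\arcsin1}\ge\frac{s}{2t}.$$
The three lines theorem gives
$$\frac cn\le|F(2s)|\le\Big(\sup_{t'\ge t}|F(t')|\Big)^{\alpha}\Big(\frac{C_1}{n}\Big)^{1-\alpha}.$$
Thus $\sup_{t'\ge t}|F(t')|\ge cn^{-1}e^{-Ct/n^2}$.

By Lemma 2(b) and (14), $S(t')\le C$ for $t'\ge2s$. Since $t\ge cn^2$, (17) yields
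$$\sup_{t'\ge t}\|\mu_{t'}-\pi\|_{\rm TV}\ \ge\ \frac cn\,e^{-Ct/n^2}\ \ge\ c\,\frac dt\,e^{-Ct/d^2}.$$
This completes the proof of Theorem 3. ∎

For this last target, $\nu\le2\nu^0$ bounds the marginal density of $z$ by $C/n$, so $\operatorname{Var}_\nu z\ge cd^2$. The spectral gap of $L$ is therefore at most $C/d^2$, although $\sigma\le C$. Conversely, (F1) and Theorem 2(b) show that the gap is at least $c/(d\sigma)^2$ for every log-concave target.
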